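\documentclass{article}
\usepackage[a4paper, total={7in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}
\newcommand{\GIG}{\mathrm{GIG}}
\newcommand{\eqd}{\overset{d}{=}}

\title{\textbf{Finite thinning of generalised inverse Gaussian processes and an addition theorem for the Jaeger integral}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the generalised inverse Gaussian (GIG) L\'evy process of index $\lambda<-1/2$ is obtained by thinning an inverse Gaussian process, infinitely many jumps are rejected. We ask which GIG processes can be thinned to which others, and when finitely many rejections are enough. All laws are taken to have positive scale and the same tempering parameter, and indices must be negative if that parameter is zero. For processes run at speeds that equalise the leading intensity of their small jumps, thinning is possible exactly when two explicit inequalities hold between the parameters. It is finite exactly when the first is an equality. This yields a convolution rule for a family that is not closed under convolution. The process at time $t$ and a GIG variable of index $t(\lambda+1/2)-1/2$ differ by an independent compound Poisson term, and for $\lambda\leq-1/2$ this term has on average at most $\frac12|t-1|\log 2$ jumps. We also determine all indices for which a sum of independent GIG variables is, for every choice of scales, one GIG variable plus finitely many jumps, and all indices for which the reverse holds. In particular, a weighted sum of independent Student variables with real degrees of freedom $m_1,m_2\geq1$ is a scaled Student variable with $m_1+m_2-1$ degrees of freedom plus an independent compound Poisson term. Addition inequalities for the Jaeger integral and for the zeros of Bessel functions follow from the same argument.

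\textbf{Keywords:} L\'evy process, generalised inverse Gaussian process, generalised hyperbolic process, Student distribution, Jaeger integral, Bessel phase function, thinning, compound Poisson process
\end{abstract}

\section{Introduction}

Many heavy-tailed L\'evy processes are built by running a Brownian motion on a random clock. The generalised inverse Gaussian (GIG) process is the clock for the generalised hyperbolic (GH) class, which contains the Student, hyperbolic and normal inverse Gaussian processes \cite{BNH,EH}. Its value at time one has the law $\GIG(\lambda,\delta,\gamma)$, with density
\begin{equation}\label{pdf}
\frac{x^{\lambda-1}e^{-(\delta^2/x+\gamma^2x)/2}}{Z(\lambda,\delta,\gamma)},\qquad x>0,
\end{equation}
where $Z$ is the normalising constant. We call $\lambda$ the index, $\delta$ the scale and $\gamma$ the tempering parameter. Throughout, $\delta>0$, and either $\gamma>0$, or $\gamma=0$ and $\lambda<0$. Such parameters are called admissible. The index $\lambda=-1/2$ gives the inverse Gaussian (IG) law.

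The L\'evy density of the process involves the Jaeger integral of heat conduction \cite{Freitas}. Godsill and K{\i}ndap \cite{GK} avoid evaluating it by giving each jump an auxiliary variable and thinning a simpler point process. The method is developed further in \cite{KG}. For $|\lambda|\geq1/2$ the envelope in \cite{GK} is the IG process, itself a member of the GIG family. The acceptance probability tends to one for small jumps, but, as we shall see, too slowly for the number of rejections to be finite unless $|\lambda|=1/2$.

In this paper we ask \emph{which GIG processes can serve as envelopes for which others, and when the number of rejections is finite}. The answer bears on a familiar defect of the family, its lack of closure under convolution. With $\gamma$ fixed, the classical rules are
\begin{equation}\label{classical}
\GIG(-\tfrac12,\delta_1,\gamma)*\GIG(\pm\tfrac12,\delta_2,\gamma)=\GIG(\pm\tfrac12,\delta_1+\delta_2,\gamma),
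\end{equation}
together with rules involving the gamma limit $\delta=0$ \cite{BN}. In the GH class, only the normal inverse Gaussian and variance gamma subclasses are closed under convolution \cite{PW}.

The closest earlier result on sums is that of Berg and Vignat \cite{BV}. For Student variables with odd integer degrees of freedom, they prove that a weighted sum is a finite mixture of Student laws, with an equivalent statement for reciprocal gamma variables. For general degrees of freedom they give a mixture representation of another kind \cite{BV2}. Infinite divisibility of quotients of Bessel functions has been studied in \cite{IK,IM,Baricz}, and splitting a finite part off a L\'evy measure is an established device in simulation \cite{Chi}. We know of no earlier classification of the kind given here.

Our principal contribution is to show that the rule behind (\ref{classical}), which is to \emph{add the scales $\delta$ and add the shifted indices $\lambda+1/2$}, survives up to finitely many jumps. Let $Y_i\sim\GIG(\lambda_i,\delta_i,\gamma)$ be independent, and let $Y\sim\GIG(\lambda_1+\lambda_2+1/2,\delta_1+\delta_2,\gamma)$, all with admissible parameters. Write $C$ for an independent compound Poisson variable, possibly zero. We prove that
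\begin{align*}
Y_1+Y_2\eqd Y+C\ \text{ for all }\delta_1,\delta_2\quad&\Longleftrightarrow\quad |\lambda_1|,|\lambda_2|\geq\tfrac12\ \text{ and }\ \min(\lambda_1,\lambda_2)<0,\\
Y\eqd Y_1+Y_2+C\ \text{ for all }\delta_1,\delta_2\quad&\Longleftrightarrow\quad |\lambda_1|,|\lambda_2|\leq\tfrac12 .
\end{align*}
The two regions meet precisely in the identities (\ref{classical}). We give the classification for any number of summands, and the corresponding result for the process at every real time $t>0$. The main analytic tool is a monotonicity property of the phase of the Hankel function when order and argument are scaled together.

Section 2 expresses the L\'evy density through this phase. Section 3 proves the monotonicity property, classifies the thinnings, and treats marginals and sums. Section 4 gives examples, including Student variables and zeros of Bessel functions. Section 5 discusses GH processes and the questions left open.

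\section{L\'evy densities, the Hankel phase and thinning}

This section collects the classical facts that we need. We write $\lambda_+=\max(\lambda,0)$. Terms added together on one side of an identity in law are always independent.

\subsection{The Hankel phase}

Let $H_\nu=J_\nu+iY_\nu$ be the Hankel function of the first kind. For real $\lambda$ and $z>0$ put
\[
p_\lambda(z)=\frac{\pi z}{2}|H_{|\lambda|}(z)|^2,\qquad
\Theta_\lambda(z)=\pi\lambda_++\int_0^z\frac{dy}{p_\lambda(y)} .
\]
Nicholson's formula (\cite{Watson}, Section 13.73) reads
\begin{equation}\label{nich}
p_\lambda(z)=\frac{4z}{\pi}\int_0^\infty K_0(2z\sinh v)\cosh(2\lambda v)\,dv ,
\end{equation}
where $K_\nu$ is the modified Bessel function of the second kind.

\begin{property}[\cite{Watson}, Sections 13.74 and 13.75]\label{prop1}
The function $p_\lambda$ is decreasing if $|\lambda|>1/2$, increasing if $|\lambda|<1/2$, and equal to $1$ if $|\lambda|=1/2$. As $z\to\infty$, $p_\lambda(z)=1+O(z^{-2})$, locally uniformly in $\lambda$.
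\end{property}

For $\nu\geq0$, $\Theta_{-\nu}-\pi/2$ is the usual phase of $H_\nu$, which equals $z-(\nu/2+1/4)\pi+o(1)$ as $z\to\infty$ (\cite{DLMF}, Section 10.18). Since $H_{-\nu}=e^{i\pi\nu}H_\nu$, it follows that, for every real $\lambda$, $\Theta_\lambda(z)$ is an argument of $iH_{-\lambda}(z)$ and
\begin{equation}\label{eta}
\Theta_\lambda(z)=z+\frac\pi2\Big(\lambda+\frac12\Big)+\eta_\lambda(z),\qquad
\eta_\lambda(z)=\int_z^\infty\Big(1-\frac1{p_\lambda(y)}\Big)dy .
\end{equation}
Thus $\Theta$ is a continuous argument of a smooth non-vanishing function, and so is smooth in $(\lambda,z)$. The remainder $\eta_\lambda(z)$ is even in $\lambda$ and vanishes for $\lambda=\pm1/2$. For each $\lambda$, the function $z\eta_\lambda(z)$ is bounded.

\begin{property}\label{prop2}
For each $z>0$, $\Theta_\lambda(z)$ is an increasing convex function of $\lambda\in\mathbb R$. Hence $\eta_\lambda(z)$ is convex in $\lambda$ and increasing in $|\lambda|$.
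\end{property}
\begin{proof}
Let $I(\lambda)=\int_0^\infty K_0(2z\sinh v)e^{2\lambda v}dv$. Watson's formula (\cite{Watson}, Section 13.73) states that $J_\nu\,\partial_\nu Y_\nu-Y_\nu\,\partial_\nu J_\nu=-(4/\pi)I(-\nu)$. With (\ref{nich}) this gives
\[
\partial_\lambda\Theta_\lambda(z)=\frac{\pi I(\lambda)}{I(\lambda)+I(-\lambda)} .
\]
The right side is positive, and it is increasing because $I$ is.
\end{proof}

\subsection{The L\'evy density}

Normalise the Jaeger integral as
\[
{\cal J}_\nu(y)=\frac{2}{\pi^2}\int_0^\infty\frac{e^{-yz^2}}{z|H_\nu(z)|^2}\,dz .
\]
The GIG process is a subordinator without drift, and its L\'evy density is \cite{EH,GK}
\begin{equation}\label{Q}
Q(x)=\frac{e^{-\gamma^2x/2}}{x}\Big[\lambda_++{\cal J}_{|\lambda|}\Big(\frac{x}{2\delta^2}\Big)\Big]
=\frac1\pi\int_0^\infty w\,e^{-(\gamma^2+w^2)x/2}\,\Theta_\lambda(\delta w)\,dw .
\end{equation}
The second form follows from the first by integration by parts. Substituting (\ref{eta}) gives
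\begin{equation}\label{small}
e^{\gamma^2x/2}Q(x)=\frac{\delta}{\sqrt{2\pi}}\,x^{-3/2}+\frac{\lambda+1/2}{2x}+O(x^{-1/2}),\qquad x\to0 .
\end{equation}
An analogous expansion for GH processes appears in \cite{Raible}.

By thinning we mean that each jump is kept or rejected independently, with a probability depending on its size and possibly on an auxiliary mark \cite{Rosinski}. A subordinator with L\'evy density $Q_1$ can be thinned to one with L\'evy density $Q_2$ if and only if $Q_1\geq Q_2$ almost everywhere. The rejected jumps then form an independent subordinator with L\'evy density $Q_1-Q_2$.

\subsection{Compound Poisson remainders}

For $r>0$ we have $Z(\lambda,\delta,r)=2(\delta/r)^\lambda K_\lambda(\delta r)$. The Laplace transform of (\ref{pdf}) is $\phi(s)=Z(\lambda,\delta,r)/Z(\lambda,\delta,\gamma)$, where $r=\sqrt{\gamma^2+2s}$. The large-argument expansion of $K_\lambda$ therefore gives, as $s\to\infty$,
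\begin{equation}\label{laplace}
\phi(s)=\kappa\,r^{-\lambda-1/2}e^{-\delta r}\Big(1+\frac{\lambda^2-1/4}{2\delta r}+O(r^{-2})\Big),\qquad
\kappa=\kappa(\lambda,\delta,\gamma)=\frac{\sqrt{2\pi}\,\delta^{\lambda-1/2}}{Z(\lambda,\delta,\gamma)} .
\end{equation}

\begin{lemma}\label{lem}
Let $(\lambda_j,\delta_j,\gamma)$ be finitely many admissible parameters, with L\'evy densities $Q_j$ and constants $\kappa_j$. Let the real numbers $c_j$ satisfy $\sum c_j\delta_j=\sum c_j(\lambda_j+1/2)=0$, and suppose that
\[
D(w)=\sum c_j\Theta_{\lambda_j}(\delta_jw)\geq0,\qquad w>0.
\]
Then $\sum c_jQ_j$ is the L\'evy density of a compound Poisson variable whose jump law is a mixture of exponentials. Its mean number of jumps is
\begin{equation}\label{rate}
\Lambda=\frac2\pi\int_0^\infty\frac{wD(w)}{\gamma^2+w^2}\,dw=-\sum c_j\log\kappa_j<\infty .
\end{equation}
In particular $\Lambda$ is non-increasing in $\gamma$.
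\end{lemma}
\begin{proof}
By (\ref{Q}), $\Pi(x)=\sum c_jQ_j(x)=\pi^{-1}\int_0^\infty we^{-(\gamma^2+w^2)x/2}D(w)\,dw$. This is a non-negative mixture of exponentials, and integration over $x$ gives the first formula for its mass. The function $\Pi$ is integrable at infinity because each $Q_j$ is, and it is $O(x^{-1/2})$ at zero by (\ref{small}). For the second formula, let $s\to\infty$ in $\prod\phi_j(s)^{c_j}=\exp\big(-\int(1-e^{-sx})\Pi(x)\,dx\big)$ and use (\ref{laplace}).
\end{proof}

\section{Comparison of generalised inverse Gaussian processes}

By (\ref{small}), two L\'evy densities can differ by a finite measure only if both $\delta$ and $\lambda+1/2$ are matched. We therefore put
\[
\lambda_t=t\Big(\lambda+\frac12\Big)-\frac12,\qquad t>0,
\]
and study the phase along the curves $t\mapsto(\lambda_t,tz)$.

\begin{theorem}\label{thm1}
Fix $z>0$.
\begin{enumerate}
\item[(a)] The function $t\mapsto t^{-1}\Theta_{\lambda_t}(tz)$ is strictly increasing if $\lambda>-1/2$, constant if $\lambda=-1/2$, and strictly decreasing if $\lambda<-1/2$.
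\item[(b)] For $\lambda>0$, the function $t\mapsto t^{-1}\Theta_{t\lambda}(tz)$ is strictly decreasing.
\end{enumerate}
\end{theorem}

\begin{proof}
The case $\lambda=-1/2$ is clear, since $\Theta_{-1/2}(z)=z$. For $c\in\{0,1/2\}$ put
\[
L_c=z\partial_z+(\lambda+c)\partial_\lambda,\qquad \Delta_c(\lambda,z)=L_c\Theta_\lambda(z)-\Theta_\lambda(z).
\]
The derivatives in (a) and (b) are $t^{-2}\Delta_{1/2}(\lambda_t,tz)$ and $t^{-2}\Delta_0(t\lambda,tz)$. It is therefore enough to show that $\Delta_{1/2}$ has the sign of $\lambda+1/2$, and that $\Delta_0<0$ for $\lambda>0$.

\emph{Boundary values.} The convex functions $\lambda\mapsto\Theta_\lambda(z)-z$ converge to $\pi\lambda_+$ as $z\to0$, and to $\frac\pi2(\lambda+\frac12)$ as $z\to\infty$. By convexity, their derivatives converge wherever the limit is differentiable. Also $z\partial_z\Theta_\lambda=z/p_\lambda(z)$. This tends to $0$ as $z\to0$, because $|H_{|\lambda|}(z)|\to\infty$, and it equals $z+o(1)$ as $z\to\infty$. Hence
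\begin{equation}\label{bv}
\Delta_{1/2}(\lambda,\infty)=0\quad(\lambda\in\mathbb R),\qquad
\Delta_{1/2}(\lambda,0+)=0\quad(\lambda<0),\qquad
\Delta_0(\lambda,0+)=0\quad(\lambda>0).
\end{equation}

\emph{The derivative in $z$.} We have $\partial_z\Delta_c=L_c(1/p_\lambda)=-L_cp_\lambda/p_\lambda^2$. In (\ref{nich}) we use the identity $z\partial_zK_0(2z\sinh v)=\tanh v\,\partial_vK_0(2z\sinh v)$ and integrate by parts, as in \cite{Watson}, Section 13.74. The boundary terms vanish, and we obtain
\begin{equation}\label{F}
\partial_z\Delta_c=-\frac{4zF(z)}{\pi p_\lambda(z)^2},\qquad
F(z)=\int_0^\infty K_0(2z\sinh v)\cosh(2\lambda v)\,g(v)\,dv,
\end{equation}
where
\[
g(v)=2\big[(\lambda+c)v-\lambda\tanh v\big]\tanh(2\lambda v)+\tanh^2v .
\]

\emph{The case $\lambda\geq0$.} Here $g>0$, since $v>\tanh v$. So $\Delta_c$ is strictly decreasing in $z$. By (\ref{bv}), $\Delta_{1/2}>0$, and $\Delta_0<0$ if $\lambda>0$.

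\emph{The case $\lambda<0$ and $c=1/2$.} Put $\mu=-2\lambda$, so that $\mu\neq1$. Then
\begin{equation}\label{gt}
\frac{g(v)}{\tanh v\,\tanh\mu v}=(\mu-1)\,v\coth v+\frac{\tanh v}{\tanh\mu v}-\mu .
\end{equation}
The function $v\coth v$ is strictly increasing. The logarithmic derivative of the second term is $2/\sinh 2v-2\mu/\sinh2\mu v$, which has the sign of $\mu-1$.

Suppose that $\mu>1$. Then (\ref{gt}) increases strictly from $1/\mu-1<0$ to $+\infty$. So $g$ is negative before some point $v_0$ and positive after it. We pass this sign pattern to $F$ by the usual variation diminishing argument \cite{Karlin}. The function $-yK_0'(y)/K_0(y)$ has derivative $y\big(K_1(y)^2/K_0(y)^2-1\big)>0$. Hence, for $z_1<z_2$, the ratio
\[
\rho(v)=K_0(2z_1\sinh v)/K_0(2z_2\sinh v)
\]
is strictly increasing in $v$, and
\[
F(z_1)-\rho(v_0)F(z_2)=\int_0^\infty K_0(2z_2\sinh v)\cosh(\mu v)\,[\rho(v)-\rho(v_0)]\,g(v)\,dv>0 .
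\]
Thus $F(z_2)\geq0$ implies $F(z_1)>0$. It follows that, for some $z_*\in[0,\infty]$, $F$ is positive on $(0,z_*)$ and negative on $(z_*,\infty)$. By (\ref{F}), $\Delta_{1/2}$ strictly decreases on the first interval and strictly increases on the second. It vanishes at both ends by (\ref{bv}), so it is negative.

If $0<\mu<1$, then (\ref{gt}) decreases strictly from $1/\mu-1>0$ to $-\infty$. The same argument applied to $-g$ shows that $\Delta_{1/2}>0$.
\end{proof}

\subsection{Thinning one GIG process to another}

Let $X_1,X_2$ be GIG processes with admissible parameters $(\lambda_i,\delta_i,\gamma)$. We compare the processes $X_i(t/\delta_i)$, whose L\'evy densities are $q_i=Q_i/\delta_i$. By (\ref{small}), this is the only ratio of speeds for which the acceptance probability can tend to one for small jumps. Define
\[
\sigma=\frac{\lambda+1/2}{\delta},\qquad
\tau=\begin{cases}\lambda,&\lambda\leq0,\\ \lambda/\delta,&\lambda>0,\end{cases}\qquad
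u(w)=\frac{\Theta_\lambda(\delta w)}{\delta},
\]
with subscripts for the two processes. The number $\sigma$ governs the small jumps and $\tau$ governs the large ones. The next theorem says that these two extremes decide the comparison at every jump size.

\begin{theorem}\label{thm2}
The following are equivalent:
\begin{enumerate}
\item[(a)] $X_1(t/\delta_1)$ can be thinned to $X_2(t/\delta_2)$, that is, $q_1\geq q_2$ on $(0,\infty)$;
\item[(b)] $\sigma_1\geq\sigma_2$ and $\tau_1\geq\tau_2$;
\item[(c)] $u_1\geq u_2$ on $(0,\infty)$.
\end{enumerate}
When they hold, the mean number of rejected jumps larger than $\varepsilon$ in unit time is
\begin{equation}\label{rej}
\tfrac12(\sigma_1-\sigma_2)\log(1/\varepsilon)+O(1),\qquad\varepsilon\to0 .
\end{equation}
The total number of rejections in unit time is almost surely finite if $\sigma_1=\sigma_2$, and almost surely infinite otherwise.
\end{theorem}

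\begin{proof}
That (c) implies (a) follows from (\ref{Q}). Formula (\ref{rej}) follows from (\ref{small}). It gives the last assertion because the rejections form a Poisson process.

\emph{(a) implies (b).} The inequality $\sigma_1\geq\sigma_2$ follows from (\ref{small}). For the other inequality, consider
\[
k(x)=xe^{\gamma^2x/2}q(x)=\frac1\pi\int_0^\infty ye^{-y^2/2}\,u(y/\sqrt x)\,dy
\]
as $x\to\infty$. It tends to $\lambda_+/\delta$. If $\lambda<0$, then $\Theta_\lambda(z)$ is asymptotic to a positive multiple of $z^{-2\lambda}$ at zero and grows linearly at infinity. So $k(x)$ is asymptotic to a positive multiple of $x^\lambda$. If $\lambda=0$, then by Property \ref{prop2} $k$ decays more slowly than every negative power of $x$. In all cases, $\tau_1<\tau_2$ would force $k_1(x)<k_2(x)$ for large $x$.

\emph{(b) implies (c).} If $\lambda_1\geq-1/2\geq\lambda_2$, then $u_1(w)\geq w\geq u_2(w)$ by Property \ref{prop2}. Otherwise, since $\tau_1\geq\tau_2$, both indices lie strictly on the same side of $-1/2$. The map $(\lambda,\delta)\mapsto(\sigma,\tau)$ takes the sets $\{\lambda<-1/2\}$ and $\{\lambda>-1/2\}$ bijectively onto
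\[
A_-=\{\sigma<0,\ \tau<-1/2\},\qquad A_+=\{\tau>-1/2,\ \sigma>\tau_+\}.
\]
Within either set we can move from $(\sigma_2,\tau_2)$ to $(\sigma_1,\tau_1)$ by first raising $\sigma$ and then raising $\tau$. It remains to show that $u(w)$ increases with each coordinate.

Fix $\sigma$. The parameters then run along a curve $(\lambda_t,t\delta)$. On $A_-$ we have $\tau=\lambda_t$, which decreases with $t$. On $A_+$, $\tau$ equals $\lambda_t$ or $\sigma-1/(2t\delta)$, and increases with $t$. By Theorem \ref{thm1}(a), $u(w)$ moves in the same direction as $\tau$ in both cases.

Fix $\tau\leq0$. Then $\lambda$ is fixed and $\Theta_\lambda(0+)=0$. On $A_-$, $\Theta_\lambda$ is convex in $z$ by Property \ref{prop1}, so $u(w)$ and $\sigma$ both increase with $\delta$. On $A_+$ it is concave, so both decrease with $\delta$.

Fix $\tau>0$. The parameters then run along a curve $(t\lambda,t\delta)$. Here $\sigma=\tau+1/(2t\delta)$ decreases with $t$, and so does $u(w)$ by Theorem \ref{thm1}(b).
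\end{proof}

\begin{remark}
Taking one index equal to $-1/2$ and the other negative recovers the comparison with the IG density in \cite{GK}, Remark 2. For $\lambda_1=-1/2>\lambda_2$ we have $\sigma_1=0>\sigma_2$, so the IG envelope rejects infinitely many jumps, at the logarithmic rate (\ref{rej}).
\end{remark}

Condition (c) allows the thinning to be carried out without evaluating the Jaeger integral, as in Algorithm \ref{alg}. To check the algorithm, put $w_0=z/\delta_1$. The points $(x,w_0)$ have intensity $(\pi x)^{-1}e^{-(\gamma^2+w_0^2)x/2}\,dx\,du_1(w_0)$, where $du_1$ includes an atom of mass $u_1(0+)$ at zero. Given such a point, $w$ has density $wxe^{-(w^2-w_0^2)x/2}$ on $(w_0,\infty)$. So the points $(x,w)$ have intensity $\pi^{-1}we^{-(\gamma^2+w^2)x/2}u_1(w)$. Step 3 replaces $u_1$ by $u_2$, and by (\ref{Q}) the marginal intensity becomes $q_2$.

\begin{algorithm}
\caption{Thinning when $\sigma_1\geq\sigma_2$ and $\tau_1\geq\tau_2$}\label{alg}
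\begin{enumerate}
\item Take the jumps $x$ of $X_1(t/\delta_1)$, each with the auxiliary variable $z$ of \cite{GK}, which is the variable of integration in ${\cal J}_{|\lambda_1|}$. Set $z=0$ for jumps that come from the gamma term $(\lambda_1)_+$ in (\ref{Q}).
\item For each jump draw a standard exponential variable $\xi$, and set $w=(z^2/\delta_1^2+2\xi/x)^{1/2}$.
\item Keep the jump with probability $u_2(w)/u_1(w)$.
\end{enumerate}
\end{algorithm}

\begin{remark}
The change of auxiliary variable in step 2 matters. Thinning with the original mark $z/\delta$ would require $u_1'\geq u_2'$. If $\sigma_1=\sigma_2$ and both indices are negative, then $u_1-u_2$ vanishes at $0$ and at $\infty$, so this is impossible unless $u_1=u_2$. The finite thinnings in this range cannot be found from pointwise bounds on the Jaeger integrand.
\end{remark}

\subsection{The process at an arbitrary time}

\begin{theorem}\label{thm3}
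Let $X$ be the GIG process with parameters $(\lambda,\delta,\gamma)$, let $t>0$, and let $Y\sim\GIG(\lambda_t,t\delta,\gamma)$. Assume that both sets of parameters are admissible. There is a compound Poisson variable $C$, whose jump law is a mixture of exponentials, such that
\begin{align*}
X(t)&\eqd Y+C&&\text{if }(t-1)(\lambda+1/2)\leq0,\\
Y&\eqd X(t)+C&&\text{if }(t-1)(\lambda+1/2)\geq0 .
\end{align*}
Its mean number of jumps is
\[
\Lambda=\big|t\log\kappa(\lambda,\delta,\gamma)-\log\kappa(\lambda_t,t\delta,\gamma)\big|,
\]
which vanishes only if $t=1$ or $\lambda=-1/2$. If $\lambda\leq-1/2$, then
\begin{equation}\label{univ}
\Lambda\leq\tfrac12|t-1|\log2 ,
\end{equation}
and for no $t\neq1$ can this bound be lowered uniformly in the parameters.
\end{theorem}

\begin{proof}
By Theorem \ref{thm1}(a), the function $t\Theta_\lambda(\delta w)-\Theta_{\lambda_t}(t\delta w)$ has the sign of $(1-t)(\lambda+1/2)$ for every $w>0$. Lemma \ref{lem} then gives everything except (\ref{univ}).

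Let $\lambda=-b-1/2$ with $b>0$. Since $\Lambda$ is non-increasing in $\gamma$, we may take $\gamma=0$. Then $Z=\Gamma(b+1/2)(2/\delta^2)^{b+1/2}$, so
\begin{equation}\label{omega}
\log\kappa\Big(-b-\frac12,\delta,0\Big)=b\log\frac{e\delta}{2b}-\omega(b),\qquad
\omega(b)=\log\frac{\Gamma(b+1/2)\,e^b}{\sqrt\pi\,b^b}.
\end{equation}
We have $\omega(0+)=0$, and $\omega(\infty)=\frac12\log2$ by Stirling's formula. Gauss's integral for the digamma function gives
\[
\omega'(b)=\int_0^\infty e^{-bv}\Big(\frac1v-\frac1{2\sinh(v/2)}\Big)dv>0 .
\]
For $t>1$ it follows that $\Lambda=t\omega(b)-\omega(tb)\leq(t-1)\omega(b)$. For $t<1$, $\Lambda=\omega(tb)-t\omega(b)\leq(1-t)\omega(tb)$. This proves (\ref{univ}), and equality is approached as $b\to\infty$.
\end{proof}

\begin{remark}
For $\lambda\leq-1/2$, whatever $\delta$ and $\gamma$ may be, $X(t)$ and $Y$ can thus be coupled so that they are equal with probability at least $2^{-|t-1|/2}$. For $t\geq1$, the density of $X(t)$ is everywhere at least $2^{-(t-1)/2}$ times the explicit density of $Y$.
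\end{remark}

\subsection{Sums of GIG variables}

Let $n\geq2$, and let $Y_i\sim\GIG(\lambda_i,\delta_i,\gamma)$, $i=1,\dots,n$, be independent. Put
\[
\lambda+\frac12=\sum_{i=1}^n\Big(\lambda_i+\frac12\Big),\qquad\delta=\sum_{i=1}^n\delta_i,\qquad Y\sim\GIG(\lambda,\delta,\gamma).
\]
These values of $\lambda$ and $\delta$ are forced. If $\sum Y_i$ and a GIG variable differ by an independent compound Poisson term, then the ratio of their Laplace transforms has a finite positive limit at infinity. By (\ref{laplace}), this determines the index and the scale.

\begin{theorem}\label{thm4}
Fix $\lambda_1,\dots,\lambda_n$ and $\gamma$. If $\gamma=0$, assume that $\lambda$ and all the $\lambda_i$ are negative.
\begin{enumerate}
\item[(a)] For every $\delta_1,\dots,\delta_n>0$ there is a random variable $C$ with $\sum Y_i\eqd Y+C$ if and only if
\begin{equation}\label{conda}
|\lambda_i|\geq\tfrac12\ \text{ for all }i,\qquad\text{and}\qquad\lambda\leq\sum(\lambda_i)_+ .
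\end{equation}
\item[(b)] For every $\delta_1,\dots,\delta_n>0$ there is a random variable $C$ with $Y\eqd\sum Y_i+C$ if and only if
\begin{equation}\label{condb}
|\lambda_i|\leq\tfrac12\ \text{ for all }i.
\end{equation}
\end{enumerate}
Under either condition, $C$ is compound Poisson and its jump law is a mixture of exponentials. Its mean number of jumps is $\Lambda=|\log\kappa(\lambda,\delta,\gamma)-\sum\log\kappa(\lambda_i,\delta_i,\gamma)|$.
\end{theorem}

\begin{proof}
Put $z=\delta w$ and $\alpha_i=\delta_i/\delta$, so that $0<\alpha_i<1$ and $\sum\alpha_i=1$. By (\ref{eta}),
\begin{equation}\label{D}
D(w)=\sum\Theta_{\lambda_i}(\delta_iw)-\Theta_\lambda(\delta w)=\sum\eta_{\lambda_i}(\alpha_iz)-\eta_\lambda(z).
\end{equation}
For sufficiency, Lemma \ref{lem} leaves us to prove that $D\geq0$ under (\ref{conda}) and that $D\leq0$ under (\ref{condb}).

\emph{Sufficiency in (a).} Let $b_i=|\lambda_i|-1/2\geq0$ and $B=\sum b_i$. Write $f(b,z)=\eta_{-b-1/2}(z)$, so that $\eta_{\lambda_i}=f(b_i,\cdot)$ by evenness. By Theorem \ref{thm1}(a) and (\ref{eta}), $t^{-1}f(tb,tz)$ is non-increasing in $t$ for $b\geq0$. Compare $t=\alpha_i$ with $t=1$, taking $b=b_i/\alpha_i$, and then use the convexity in Property \ref{prop2}. This gives
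\[
\sum f(b_i,\alpha_iz)\ \geq\ \sum\alpha_if(b_i/\alpha_i,z)\ \geq\ f(B,z).
\]
Direct calculation shows that
\[
B+\tfrac12+\lambda=2\sum(\lambda_i)_+\geq0,\qquad
B+\tfrac12-\lambda=2\Big(\sum(\lambda_i)_+-\lambda\Big)\geq0 .
\]
So $|\lambda|\leq B+1/2$, and Property \ref{prop2} gives $f(B,z)\geq\eta_\lambda(z)$. Hence $D\geq0$.

\emph{Sufficiency in (b).} Let $a_i=\lambda_i+1/2\geq0$. The function $a\mapsto\eta_{a-1/2}(z)$ is convex and vanishes at $a=0$, so it is superadditive on $[0,\infty)$. Also $p_{\lambda_i}\leq1$ by Property \ref{prop1}, so $\eta_{\lambda_i}$ is non-decreasing in $z$. Therefore
\[
\eta_\lambda(z)\geq\sum\eta_{\lambda_i}(z)\geq\sum\eta_{\lambda_i}(\alpha_iz),
\]
and $D\leq0$.

\emph{Necessity.} Both $Y$ and $\sum Y_i$ have support $[0,\infty)$, so in either decomposition $C\geq0$ almost surely. By (\ref{laplace}), there is a constant $c>0$ such that
\begin{equation}\label{M}
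\frac{\prod\phi_i(s)}{\phi(s)}=c\Big(1+\frac{M}{2r}+O(r^{-2})\Big),\qquad
M=\sum\frac{\lambda_i^2-1/4}{\delta_i}-\frac{\lambda^2-1/4}{\delta}.
\end{equation}
In (a) this ratio is $Ee^{-sC}$, which is non-increasing in $s$, so $M\geq0$. In (b) it is the reciprocal of $Ee^{-sC}$, so $M\leq0$. Letting one $\delta_i$ tend to zero with the others fixed gives $|\lambda_i|\geq1/2$ in (a) and $|\lambda_i|\leq1/2$ in (b).

Finally, suppose in (a) that $\lambda>\sum(\lambda_i)_+$. Then $\lambda>0$, so $\gamma>0$. For $-\gamma^2/2<s<0$ we have $\prod\phi_i(s)\geq\phi(s)$, because $C\geq0$. None of the indices is zero. Hence, as $r\to0$, the small-argument behaviour of the Bessel functions shows that $\phi_i(s)$ is of exact order $r^{-2(\lambda_i)_+}$ and $\phi(s)$ is of exact order $r^{-2\lambda}$. This is a contradiction.
\end{proof}

\begin{remark}
The second condition in (\ref{conda}) says that the negative indices sum to at most $-(n-1)/2$. For $n=2$, given the first condition, it says that at least one index is negative. Conditions (\ref{conda}) and (\ref{condb}) hold together only when every index is $\pm1/2$ and at most one is positive. This is the case covered by (\ref{classical}).
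\end{remark}

\begin{remark}
Outside these two regions the outcome can depend on the scales. Take $\lambda_1=\lambda_2=1$. If $\delta_1=\delta_2$, then $Y\eqd Y_1+Y_2+C$ by Theorem \ref{thm3} with $t=2$. If $\delta_1/\delta_2$ is small, then $M>0$ in (\ref{M}), and the necessity argument excludes both decompositions.
\end{remark}

\begin{corollary}[Addition theorem for the Jaeger integral]\label{corJ}
Let $\nu=\nu_1+\nu_2-1/2$ and $\delta_1,\delta_2>0$. If $\nu_1,\nu_2\geq1/2$, then for all $y>0$
\[
{\cal J}_\nu\Big(\frac{y}{(\delta_1+\delta_2)^2}\Big)\leq{\cal J}_{\nu_1}\Big(\frac y{\delta_1^2}\Big)+{\cal J}_{\nu_2}\Big(\frac y{\delta_2^2}\Big).
\]
If $0\leq\nu_1,\nu_2\leq1/2$ and $\nu\geq0$, the inequality is reversed. In both cases the absolute difference of the two sides, divided by $y$, is completely monotone.
\end{corollary}
\begin{proof}
Take $\lambda_i=-\nu_i$, and insert the sign of (\ref{D}) into (\ref{Q}).
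\end{proof}

\section{Examples}

\subsection{Student variables}

Let $\chi^2_m$ be a chi-squared variable with real degrees of freedom $m>0$, and let $G$ be an independent standard normal variable. Then $\delta^2/\chi^2_m\sim\GIG(-m/2,\delta,0)$, and $S_m=G/\sqrt{\chi^2_m}$ is a Student variable divided by $\sqrt m$. Weighted sums of two independent Student variables have the Behrens--Fisher distribution.

\begin{corollary}\label{corS}
Let $m_1,m_2\geq1$ be real, and let $m=m_1+m_2-1$. For all $\delta_1,\delta_2>0$ there is a non-negative compound Poisson variable $C$ such that
\begin{equation}\label{student}
\frac{\delta_1^2}{\chi^2_{m_1}}+\frac{\delta_2^2}{\chi^2_{m_2}}\eqd\frac{(\delta_1+\delta_2)^2}{\chi^2_m}+C,\qquad
\delta_1S_{m_1}+\delta_2S_{m_2}\eqd(\delta_1+\delta_2)S_m+\sqrt C\,G ,
\end{equation}
where the last $G$ is independent of $C$ and $S_m$. The variable $\sqrt C\,G$ is also compound Poisson. If $m_1=m_2$ and $\delta_1=\delta_2$, then $P(C=0)\geq1/\sqrt2$.

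If instead $m>0$ and $0<\min(m_1,m_2)<1$, then for some $\delta_1,\delta_2$ neither identity in (\ref{student}) holds with any independent remainder.
\end{corollary}
\begin{proof}
The first identity is Theorem \ref{thm4}(a). The second follows by evaluating an independent Brownian motion at both sides of the first. The bound on $P(C=0)$ is (\ref{univ}) with $t=2$.

For the last assertion, choose scales with $M<0$ in (\ref{M}). A remainder in the first identity would give one in the second. So suppose that $R$ is a remainder in the second, with characteristic function $\varphi$. By (\ref{M}) with $r=y$, we have $\varphi(y)=c(1+M/(2y)+O(y^{-2}))$ as $y\to\infty$. Now
\[
\int_0^\infty e^{-\varepsilon y}\varphi(y)\,dy=E\Big[\frac{\varepsilon}{\varepsilon^2+R^2}\Big].
\]
Multiplying by $\varepsilon$ and letting $\varepsilon\to0$ shows that $P(R=0)=c$. Hence $\int_0^\infty e^{-\varepsilon y}(\varphi(y)-c)\,dy\geq0$ for all $\varepsilon>0$. But this integral tends to $-\infty$ as $\varepsilon\to0$, since $M<0$.
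\end{proof}

The Cauchy--Schwarz inequality shows that the left side of the first identity is stochastically larger than $(\delta_1+\delta_2)^2/\chi^2_{m_1+m_2}$. Corollary \ref{corS} improves this by one degree of freedom. It also gives, for $m_1,m_2\geq1$, the tail bound
\[
P\big(|\delta_1S_{m_1}+\delta_2S_{m_2}|>x\big)\geq P\big((\delta_1+\delta_2)|S_{m_1+m_2-1}|>x\big),\qquad x>0 .
\]
For odd integers $m_1,m_2$, these inequalities can be read from the mixture formula of \cite{BV}. The existence of some independent remainder then also follows from that formula and Property \ref{prop2}. Corollary \ref{corS} extends this to all real $m_1,m_2\geq1$, shows that the remainder is compound Poisson, and shows that the threshold $1$ is sharp.

As a check, take $m_1=m_2=3$ and $\delta_1=\delta_2=1$. With $r=\sqrt{2s}$,
\[
Ee^{-sC}=\frac{(1+r)^2}{1+2r+4r^2/3}\longrightarrow\frac34\qquad(s\to\infty).
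\]
This agrees with $\Lambda=2\omega(1)-\omega(2)=\log(4/3)$, obtained from (\ref{omega}).

\subsection{An envelope with finitely many rejections}

For $\lambda_1=-3/2$ the phase is elementary: $\Theta_{-3/2}(z)=z-\arctan z$. Let $\lambda_2=-b-1/2$ with $b\geq1$, and take $\delta_1=\delta_2/b$. Then $\sigma_1=\sigma_2$ and $\tau_1\geq\tau_2$. So every GIG process of index at most $-3/2$ is a finite thinning of one of index $-3/2$, run $b$ times as fast. By Theorem \ref{thm3}, the mean number of rejections per unit time of the target process is at most $\frac12(b-1)\log2$, however small the jumps that are retained in the series. For the IG envelope the corresponding number grows like $\frac b2\log(1/\varepsilon)$.

\subsection{Zeros of Bessel functions}

Let $j_{\nu,k}$ be the $k$th positive zero of $J_\nu$. Its monotonicity and concavity in order and in rank have been studied extensively \cite{Elbert,LN}, and limits in which order and rank grow proportionally are treated in \cite{EL}. The inequality behind Theorem \ref{thm4} combines two orders and two ranks.

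\begin{corollary}
Let $k_1,k_2$ be positive integers, and let $\nu=\nu_1+\nu_2-1/2$. If $\nu_1,\nu_2\geq1/2$, then
\[
j_{\nu,\,k_1+k_2}\ \geq\ j_{\nu_1,k_1}+j_{\nu_2,k_2}.
\]
If $|\nu_1|,|\nu_2|\leq1/2$ and $\nu>-1$, the inequality is reversed.
\end{corollary}
\begin{proof}
We have $J_\nu=|H_\nu|\sin\Theta_{-\nu}$. For $\nu>-1$, the function $\Theta_{-\nu}$ increases strictly from a value in $[0,\pi)$, so $\Theta_{-\nu}(j_{\nu,k})=k\pi$. Take $\lambda_i=-\nu_i$, $\delta_i=j_{\nu_i,k_i}$ and $w=1$ in (\ref{D}). In the first case $D\geq0$, which gives $\Theta_{-\nu}(\delta_1+\delta_2)\leq(k_1+k_2)\pi$. In the second case $D\leq0$, which gives the opposite inequality.
\end{proof}

For example, $j_{3/2,2}\approx7.725$ exceeds $2j_{1,1}\approx7.663$. The choice $\nu_2=1/2$ recovers Sturm's classical comparison of the spacing of the zeros with $\pi$.

\section{Discussion}

We have classified the thinnings between GIG processes with common tempering and matched leading small-jump intensity. The finite thinnings are those that preserve $(\lambda+1/2)/\delta$. They extend the classical convolution rules of the IG law to the ranges given in Theorems \ref{thm3} and \ref{thm4}, at the price of a compound Poisson term with an explicit rate.

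The decompositions are identities between L\'evy densities, so they hold for whole sample paths. They also pass to GH processes in any dimension. If $W$ is an independent Brownian motion with drift and $W'$ is an independent copy of it, then $W(Y+C)\eqd W(Y)+W'(C)$, and $W'(C)$ is compound Poisson with the same mean number of jumps as $C$. For instance, let $\lambda=1$ and $0<t<1$. An increment of the hyperbolic process over a time $t$ is then a GH variable of index $(3t-1)/2$ plus finitely many jumps.

Several questions remain. We have not classified thinnings between processes with different values of $\gamma$ or with unmatched speeds. For indices outside (\ref{conda}) and (\ref{condb}), we have not determined the set of scales for which a decomposition exists. Finally, our results count rejections and make no claim about computing time, since each envelope considered here still has infinitely many jumps of its own.

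\end{document}
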